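\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\ES}{\mathbf E}
\newcommand{\PE}{\mathbf P}
\newcommand{\1}{\mathbf 1}
\newcommand{\te}{\vartheta}
\newcommand{\hte}{\hat\vartheta}
\newcommand{\ga}{\gamma}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\mathsf d}
\newcommand{\cw}{\mathcal W}
\newcommand{\cf}{\mathcal F}
\newcommand{\cg}{\mathcal G}
\newcommand{\cl}{\mathcal L}
\newcommand{\cd}{\mathcal D}
\newcommand{\ul}{\underline}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\HZ}{\mathbf{(H_0)}}
\newcommand{\CW}{\mathbf{(C_w)}}
\newcommand{\CS}{\mathbf{(C_s)}}
\newcommand{\IW}{\mathbf{(I_w)}}
\newcommand{\IS}{\mathbf{(I_s)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
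\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Drift estimation with additive fractional noise: a short proof]{Drift estimation for stochastic differential equations with additive fractional noise: a short proof of consistency and rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Panloup, Tindel and Varvenne estimate the drift of an equation with additive fractional noise by matching the empirical measure of the observations to that of a simulated Euler scheme. We give a short proof of their consistency theorems and of their rate of convergence. For a contracting drift, the stationary solutions for all values of the parameter form a single Lipschitz functional of a stationary Gaussian process. Consistency then follows from Birkhoff's theorem, and the rate from Gaussian concentration. The argument also removes a condition on the time steps and improves the simulation term in the rate.
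\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Fix $H\in(0,1)$ and let $(B_t)_{t\in\R}$ be a fractional Brownian motion (fBm) in $\R^d$. Its coordinates are independent continuous centered Gaussian processes with $B_0=0$ and $\ES|B^i_t-B^i_s|^2=|t-s|^{2H}$. We observe at discrete times the solution of
\begin{equation}\label{eq:sde}
Y_t=y_0+\int_0^t b_{\te_0}(Y_s)\,ds+\sigma B_t,\qquad t\ge0 .
\end{equation}
The index $H$, the invertible matrix $\sigma$ and the family of drifts $\{b_\te;\,\te\in\Theta\}$ are known. The problem is to recover $\te_0$.

Early work on this question dealt with drifts that are linear in the parameter \cite{HN,KL,TV}. Gradient drifts with $H>1/2$ were treated in \cite{NT}, and \cite{ABP} is a recent survey. Panloup, Tindel and Varvenne \cite{PTV} reached general dissipative drifts and all values of $H$. Their estimator is the parameter for which a simulated Euler scheme has its empirical measure closest to that of the data. Their main theorem states that this estimator is strongly consistent when the drift is contracting. They also prove a version with decreasing steps, a version for drifts that contract only at large distances, and a rate of convergence. Haress and Richard \cite{HR} followed the same plan to estimate $H$ and $\sigma$ together with the drift. We know of no other proof. The one in \cite{PTV} has the following ingredients.

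\noindent$\bullet$
The ergodic theorem for $Y$ is obtained by tightness on path space and identification of the limit. Continuity of the stationary law in $\te$ is derived from Hairer's coupling bounds \cite{Ha}, with constants that have to be uniform in $\te$.

\noindent$\bullet$
The Euler scheme is studied through its own stationary regime, using \cite{CP,CPT,Var2}. It needs its own moment and equicontinuity estimates, and decreasing steps need a separate argument.

\noindent$\bullet$
The rate rests on Varvenne's concentration theorem \cite{Var}, whose proof combines a martingale decomposition with estimates on the Volterra kernel of the fBm.

We show that for a contracting drift all of this can be replaced by two observations. First, the stationary solutions for all $\te$ form one process $X$ with values in $\mathcal C(\Theta;\R^d)$, and $X_t$ is a Lipschitz function of the past of an explicit stationary Gaussian process. Birkhoff's theorem applied to $X$ is therefore uniform in $\te$ from the start, and the classical Gaussian concentration inequality gives the required fluctuation bound. Second, an Euler scheme on any fine grid can be compared with $X$ path by path, with an error that involves only the oscillation of $X$. Both observations come from the elementary Lemma~\ref{lem:ode}. The whole proof of the main theorem (Theorem~\ref{thm:main} below) is contained in Sections~\ref{sec:path}, \ref{sec:stat} and~\ref{sec:cons}.

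For drifts that contract only at large distances, the stationary law is itself defined by Hairer's theorem. There, and only there, we use that theorem, for one value of $\te$ at a time. A single statement on approximate solutions then handles the observations, the Euler scheme and the continuity in $\te$.

The tools have a history. The pullback construction of the stationary solution is found in \cite{GKN}, and it is combined with Birkhoff's theorem in \cite{NT}. Subtracting an auxiliary Gaussian process, usually of Ornstein--Uhlenbeck type, is standard \cite{CP,Ha}. Solving a random recursion in a space of continuous functions of the parameter is the method of Straumann and Mikosch \cite{SM} for time series. Concentration is transferred from the noise to the solution in \cite{DGW} for diffusions, and in \cite{Sa} for $H>1/2$ in continuous time. The martingale step in Section~\ref{sec:weak} is familiar from stochastic approximation \cite{BS}, and conditional convergence to equilibrium is used to control occupation measures of fractional equations in \cite{PP}.

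\section{Main results}

We fix the notation and the assumptions, recall the estimators of \cite{PTV}, and state the four theorems.

\subsection{Notation}
On a Polish space, $\cw_p$ denotes the Wasserstein distance of order $p$. The class $\cd_p$ consists of the distances $\dd$ between probability measures on $\R^d$ such that $\dd\le C\cw_p$. These classes increase with $p$, so we always take $p\ge1$.

Let $E=\mathcal C(\Theta;\R^d)$, with norm $\|x\|=\sup_\te|x^\te|$. Points of $\R^d$ are identified with constant functions. We write $\|\cdot\|_{L^q}$ for the norm of $L^q(\Omega)$. Constants $C$ are deterministic and may change from line to line. They never depend on $\te$, on the sample sizes or on the Euler steps.

\subsection{Assumptions}
We keep the labels of \cite{PTV}.

\smallskip\noindent
$\HZ$: $\Theta$ is a compact subset of $\R^m$.

\smallskip\noindent
$\CW$: The map $b$ is continuous on $\R^d\times\Theta$ and $\mathcal C^1$ in $x$. There are $\alpha,L>0$ and $\beta,r\ge0$ such that, for all $x,y,\te,\te'$,
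\begin{gather}
\langle b_\te(x)-b_\te(y),x-y\rangle\le\beta-\alpha|x-y|^2,\qquad |b_\te(x)-b_\te(y)|\le L|x-y|,\label{eq:diss}\\
|b_\te(x)-b_{\te'}(x)|\le C|\te-\te'|\,(1+|x|^r).\label{eq:lipte}
\end{gather}

\noindent
$\CS$: Condition $\CW$ is satisfied and $\beta=0$.

\smallskip
In \cite{PTV}, condition \eqref{eq:lipte} is written as a bound on $\partial_\te b$ and is used in the form above. We need it only for the rate.

Under $\CW$, the equation with drift $b_\te$ has a unique stationary solution, in law and among solutions adapted to the noise \cite{Ha}. Its one-time marginal is denoted by $\nu_\te$. Under $\CS$ we construct $\nu_\te$ directly in Proposition~\ref{prop:X}. The identifiability conditions are as follows.

\smallskip\noindent
$\IW$: $\nu_\te\ne\nu_{\te_0}$ for every $\te\ne\te_0$.

\smallskip\noindent
$\IS$: For some $\varsigma\in(0,1]$ and all $\te\in\Theta$, $|\te-\te_0|^\varsigma\le C\,\dd(\nu_\te,\nu_{\te_0})$.

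\subsection{Statistical setting and estimators}
The data are $Y_{k\kappa}$ for $0\le k<n$, with $\kappa>0$ fixed. Take a grid $0=s_0<s_1<\cdots$ tending to infinity, with steps $\ga_k=s_k-s_{k-1}$. Set $\ul t=s_k$ for $t\in[s_k,s_{k+1})$, and $\ul x_t=x_{\ul t}$ for any path $x$. Given $z_0\in\R^d$ and a simulated fBm $\tilde B$, the interpolated Euler scheme is
\[
Z^\te_t=z_0+\int_0^t b_\te(Z^\te_{\ul s})\,ds+\sigma\tilde B_t .
\]
With $T=s_N$, the observed and simulated empirical measures are
\[
\mu_n=\frac1n\sum_{k=0}^{n-1}\delta_{Y_{k\kappa}},\qquad
\tilde\mu^\te_N=\frac1T\sum_{k=0}^{N-1}\ga_{k+1}\delta_{Z^\te_{s_k}}=\frac1T\int_0^T\delta_{Z^\te_{\ul t}}\,dt .
\]
For $\dd\in\cd_p$, the contrast $\te\mapsto\dd(\mu_n,\tilde\mu_N^\te)$ is continuous. Each estimator is an arbitrary measurable choice of a minimizer:
\begin{itemize}
\item $\hte_{N,n,\ga}$ minimizes over $\Theta$, with constant steps $\ga_k=\ga$;
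\item $\hte^{(\ep)}_{N,n,\ga}$ minimizes over a finite $\ep$-net $\Theta^{(\ep)}$ of $\Theta$, with constant steps;
\item $\hte_{N,n}$ minimizes over $\Theta$, for a fixed grid with $\ga_k\to0$.
\end{itemize}

\subsection{Consistency results}
The next three statements are Theorems 2.8, 2.9 and 2.10 of \cite{PTV}, the last two in a stronger form.

\begin{theorem}\label{thm:weak}
Under $\HZ$, $\CW$ and $\IW$, for any $p$ and any $\dd\in\cd_p$,
\[
\lim_{\ep\to0}\ \limsup_{\ga\to0}\ \Big\|\limsup_{N,n\to\infty}|\hte^{(\ep)}_{N,n,\ga}-\te_0|\Big\|_{L^\infty}=0 .
\]
\end{theorem}

\begin{theorem}\label{thm:main}
Under $\HZ$, $\CS$ and $\IW$, for any $p$ and any $\dd\in\cd_p$, almost surely
\[
\hte_{N,n,\ga}\longrightarrow\te_0\qquad\text{as } n\to\infty,\ \ga\to0,\ N\ga\to\infty .
\]
In particular, $\lim_{\ga\to0}\limsup_{N,n\to\infty}|\hte_{N,n,\ga}-\te_0|=0$ almost surely.
\end{theorem}

\begin{theorem}\label{thm:decr}
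Under $\HZ$, $\CS$ and $\IW$, for any $p$, any $\dd\in\cd_p$ and any steps with $\ga_k\to0$ and $\sum\ga_k=\infty$, we have $\hte_{N,n}\to\te_0$ almost surely as $N,n\to\infty$.
\end{theorem}

\begin{remark}
The iterated limits in \cite{PTV} are statements about limit points (see Proposition 4.3 there), with the innermost one taken almost surely for fixed $\ga$ and $\ep$. The upper limits above say this explicitly. A true limit at fixed $\ga$ need not exist. For instance, let $H=\frac12$, $d=\sigma=1$, $b_\te(x)=-(1+\te^2)x$, $\Theta=[-1,1]$ and $\te_0=0$. The contrast is even, and for small $\ga$ the scheme has stationary law $\nu_0$ at two opposite nonzero parameters.

Theorem~\ref{thm:decr} drops the monotonicity of the steps and the summability of $\ga_{k+1}^{p'H+1}/s_k$ required in \cite{PTV}. A joint limit in $(n,N,\ga)$ also appears in \cite[Theorem 2.6]{HR}, for $\dd\in\cd_2$ and $r\le1$.
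\end{remark}

\subsection{Rate of convergence}
For the rate we assume that there are a measure $\pi$ and a measurable family of Lipschitz functions $f_\xi:\R^d\to\mathbb C$ such that
\begin{equation}\label{eq:dist}
\dd(\mu,\nu)^2\le\int|\mu(f_\xi)-\nu(f_\xi)|^2\,\pi(d\xi),\qquad \int\|f_\xi\|_\Lip^2\,\pi(d\xi)<\infty .
\end{equation}
This implies $\dd\in\cd_1$, and it covers the two distances used in \cite{PTV}.
\begin{itemize}
\item[$(i)$] The distance $d_{\textsc{cf},p}$ is defined by equality in \eqref{eq:dist}, with $f_\xi(x)=e^{i\langle\xi,x\rangle}$ and $\pi(d\xi)=c_p(1+|\xi|^2)^{-p}d\xi$. We need $p>1+d/2$, which follows from the condition $p>(q+d)/2$, $q\ge2$, of \cite{PTV}.
\item[$(ii)$] The distance $d_s(\mu,\nu)=\sum_i2^{-i}(|\mu(f_i)-\nu(f_i)|\wedge1)$ is built on a fixed sequence of $\mathcal C^1_b$ functions. We normalize them so that $\sum_i2^{-i}\|f_i\|_\Lip<\infty$, as is implicit in \cite{PTV} when $d_s$ is bounded term by term. The Cauchy--Schwarz inequality gives \eqref{eq:dist} with $\pi(\{i\})=C2^{-i}/\|f_i\|_\Lip$, constant functions being discarded.
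\end{itemize}

\begin{theorem}\label{thm:rate}
Let $\dd$ satisfy \eqref{eq:dist}. Assume $\HZ$, $\CS$, and $\IS$ with $\varsigma=2/q$ for some $q\ge2$. Put $a=1-(H\vee\frac12)$. Then for all $n,N\ge1$ and $\ga>0$, with $T=N\ga$,
\[
\ES\big[|\hte_{N,n,\ga}-\te_0|^2\big]\le C\Big(n^{-qa}+\ga^{qH}+T^{-qa}\log^{q/2}(2+T)\Big).
\]
\end{theorem}

\begin{remark}
This contains \cite[Theorem 2.13]{PTV}. The first two terms are the same, and the last one there is $T^{-\tilde\eta}$ with $\tilde\eta=\frac{q}{q+d}\,qa<qa$. For $T<1$ both bounds are trivial, since $\Theta$ is bounded.
\end{remark}

\section{Preliminary results}

From now on $\HZ$ and $\CW$ are in force, and we set $c=\sqrt{\beta/\alpha}$. Thus $c=0$ under $\CS$. We prove two deterministic bounds and then construct the stationary solution. Section~\ref{sec:weak} serves only for Theorem~\ref{thm:weak}.

\subsection{Two pathwise bounds}\label{sec:path}

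\begin{lemma}\label{lem:ode}
Let $x,y:[s,\infty)\to\R^d$ be continuous. Suppose that $x-y$ is locally absolutely continuous and that $(x-y)'=b_\te(x)-b_\te(y)+R$. Then for $t\ge s$,
\[
|x_t-y_t|\le c+e^{-\alpha(t-s)}|x_s-y_s|+\int_s^te^{-\alpha(t-w)}|R_w|\,dw .
\]
\end{lemma}

\begin{proof}
Let $z=|x-y|$. Almost everywhere on $\{z>c\}$, \eqref{eq:diss} gives $z'\le\beta/z-\alpha z+|R|\le-\alpha(z-c)+|R|$. Hence $(z-c)_+'\le-\alpha(z-c)_++|R|$ almost everywhere, and we integrate.
\end{proof}

The formula $b(x)^\te=b_\te(x^\te)$ defines an $L$-Lipschitz vector field on $E$. Our equations can thus be solved for all $\te$ at once, as equations in $E$, and $Z$ is an $E$-valued path. Taking suprema over $\te$ shows that Lemma~\ref{lem:ode} also holds in $E$.

\begin{lemma}\label{lem:euler}
Let $x$ be an $E$-valued solution of $dx=b(x)\,dt+\sigma\,d\tilde B$. Suppose that the steps in $I=[s_j,s_N]$ are at most $\ga_0:=\alpha/(2L(\alpha+L))$. Write $[f]_p=(\int_I\|f_t\|^pdt)^{1/p}$. Then
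\[
[\ul Z-x]_p\le C\big(\|Z_{s_j}-x_{s_j}\|+[x-\ul x]_p+c\,|I|^{1/p}\big).
\]
\end{lemma}

\begin{proof}
The noise cancels in $Z-x$, and $(Z-x)'=b(\ul Z)-b(x)$. Therefore
\[
\|Z_t-\ul Z_t\|\le\|x_t-\ul x_t\|+L\int_{\ul t}^t\|\ul Z_w-x_w\|\,dw .
\]
The integral is at most $\ga_0$ times the mean of $\|\ul Z-x\|$ over the grid cell containing $t$. By Jensen's inequality,
\begin{equation}\label{eq:e1}
[Z-\ul Z]_p\le[x-\ul x]_p+L\ga_0[\ul Z-x]_p .
\end{equation}
We also have $(Z-x)'=b(Z)-b(x)+R$ with $\|R\|\le L\|Z-\ul Z\|$. Lemma~\ref{lem:ode} and Young's convolution inequality give
\[
[\ul Z-x]_p\le[Z-\ul Z]_p+[Z-x]_p\le\Big(1+\frac L\alpha\Big)[Z-\ul Z]_p+C\|Z_{s_j}-x_{s_j}\|+c\,|I|^{1/p}.
\]
Insert \eqref{eq:e1}. Since $(1+L/\alpha)L\ga_0=\frac12$, the finite quantity $[\ul Z-x]_p$ can be absorbed on the left.
\end{proof}

\subsection{The stationary solution as a Lipschitz functional}\label{sec:stat}
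The shifts $\tau_tB=B_{t+\cdot}-B_t$ preserve the law of $B$. For $s<s'<t<t'$,
\begin{equation}\label{eq:incr}
\ES\big[(B^i_{s'}-B^i_s)(B^i_{t'}-B^i_t)\big]=H(2H-1)\int_s^{s'}\!\!\int_t^{t'}(v-u)^{2H-2}\,dv\,du .
\end{equation}
This tends to $0$ when one interval is translated to infinity, so the Gaussian flow $(\tau_t)$ is mixing \cite{Ma}. In particular, Birkhoff's theorem holds with constant limits, both for the flow and for each map $\tau_h$ with $h>0$.

Define a stationary Gaussian process $\Gamma=(U,V)$ by
\[
U_t=\sigma\int_0^1(B_t-B_{t-s})\,ds,\qquad V_t=\sigma(B_t-B_{t-1}).
\]
Only increments inside $[t-1,t]$ enter $\Gamma_t$, so \eqref{eq:incr} yields
\begin{equation}\label{eq:cov}
\big|\ES[\Gamma_t\Gamma_s^*]\big|\le C\rho(t-s),\qquad
\rho(t)=\begin{cases}(1+|t|)^{2H-2},&H\ne\frac12,\\ (1+|t|)^{-2},&H=\frac12.\end{cases}
\end{equation}
Moreover $(\sigma B-U)'=V$. The equation $dx=b(x)\,dt+\sigma\,dB$ is thus the case $g=\Gamma$ of
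\begin{equation}\label{eq:ode}
(x-u)'=b(x)+v,\qquad g=(u,v).
\end{equation}
Let $\lambda(ds)=\delta_0(ds)+e^{\alpha s}\1_{s<0}\,ds$, and let $\cg$ be the set of continuous $g:\R\to\R^{2d}$ with $\int|g|\,d\lambda<\infty$. This set is invariant under translations, and it contains $\Gamma$ almost surely. If $g\in\cg$ and $x$ solves \eqref{eq:ode} on $[s,\infty)$, then Lemma~\ref{lem:ode} with $y=u$ and $R=b(u)+v$ gives
\begin{equation}\label{eq:apriori}
\|x_t-u_t\|\le c+e^{-\alpha(t-s)}\|x_s-u_s\|+C\int_{-\infty}^te^{-\alpha(t-w)}(1+|g_w|)\,dw .
\end{equation}

\begin{proposition}\label{prop:X}
Assume $\CS$. There is a map $\Psi:\cg\to E$ with
\begin{equation}\label{eq:lip}
\|\Psi(g)-\Psi(\bar g)\|\le(L+1)\int|g-\bar g|\,d\lambda
\end{equation}
such that the stationary process $X_t=\Psi(\Gamma_{t+\cdot})$ solves $dX=b(X)\,dt+\sigma\,dB$. Moreover, for every $p\ge1$:

\noindent$(i)$ $\ES\|X_0\|^p<\infty$, the law of $X_0^\te$ is $\nu_\te$, and $\te\mapsto\nu_\te$ is continuous for $\cw_p$;

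\noindent$(ii)$ $\omega_\delta(t):=\sup_{0\le s\le\delta}\|X_t-X_{t-s}\|$ satisfies $\|\omega_\delta(t)\|_{L^p}\le C\delta^H$ for $\delta\le\ga_0$.
\end{proposition}

\begin{proof}
Let $x^{(s)}$ solve \eqref{eq:ode} on $[s,\infty)$ with $x^{(s)}_s=u_s$. For $s'\le s\le t$, Lemma~\ref{lem:ode} and \eqref{eq:apriori} give
\[
\|x^{(s')}_t-x^{(s)}_t\|\le e^{-\alpha(t-s)}\|x^{(s')}_s-u_s\|\le C\int_{-\infty}^se^{-\alpha(t-w)}(1+|g_w|)\,dw .
\]
So as $s\to-\infty$, $x^{(s)}$ converges locally uniformly to a solution $x$ on $\R$. Set $\Psi(g)=x_0$. The construction commutes with translations, hence $x_t=\Psi(g_{t+\cdot})$.

Let $\bar x^{(s)}$ correspond to $\bar g=(\bar u,\bar v)$, and put $y=\bar x^{(s)}+u-\bar u$. Then $y_s=x^{(s)}_s$ and
\[
(x^{(s)}-y)'=b(x^{(s)})-b(y)+R,\qquad \|R\|=\|b(y)-b(\bar x^{(s)})+v-\bar v\|\le(L+1)|g-\bar g| .
\]
Apply Lemma~\ref{lem:ode} at $t=0$, add $\|y_0-\bar x_0^{(s)}\|=|u_0-\bar u_0|$, and let $s\to-\infty$. This proves \eqref{eq:lip}.

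Taking $\bar g=0$ gives $\|X_0\|\le C(1+\int|\Gamma|\,d\lambda)$, which has moments of all orders. By Lemma~\ref{lem:ode}, any stationary solution with drift $b_\te$ is asymptotic to the solution started at $0$ with the same noise. Its marginal is therefore the limit law of the latter. So the marginal is unique, and $X_0^\te$ has law $\nu_\te$. By dominated convergence, $\cw_p(\nu_\te,\nu_{\te'})\le\|X_0^\te-X_0^{\te'}\|_{L^p}\to0$ as $\te'\to\te$. Finally,
\[
\omega_\delta(0)\le\int_{-\delta}^0\|b(X_s)\|\,ds+\sup_{0\le s\le\delta}|\sigma B_{-s}| ,
\]
and $(ii)$ follows from $(i)$ and the self-similarity of $B$.
\end{proof}

We write $\tilde X$ and $\tilde\omega_\delta$ for the same objects built from $\tilde B$.

\subsection{Ergodic properties under the weak assumption}\label{sec:weak}
Fix $\te$. Let $\varphi_t(x,B)$ be the solution with drift $b_\te$ started at $x$ at time $0$, and let $\cf_t$ be generated by the increments of $B$ before time $t$. We use the convergence to $\nu_\te$ in the following form.

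\begin{theorem}[Hairer; classical for $H=\frac12$]\label{thm:hairer}
For every bounded Lipschitz function $f$ and every $M>0$, we have $\ES f(\varphi_t(\zeta,B))\to\nu_\te(f)$ as $t\to\infty$, uniformly over $\cf_0$-measurable $\zeta$ with $|\zeta|\le M$.
\end{theorem}

For $H\neq\frac12$, the joint law of $\zeta$ and the past of the noise is a generalized initial condition in the sense of \cite{Ha}. Theorem 6.1 there bounds the total variation distance to equilibrium by $2\PE(|\zeta|>e^{c_1t})+Ct^{-c_2}$, with positive constants that do not depend on the initial condition. For $H=\frac12$, $\zeta$ is independent of the future noise, and the exponential contraction in $\cw_1$ of \cite[Corollary 2]{Eb} applies.

\begin{proposition}\label{prop:approx}
Let $h_0=\kappa\vee\ga_0$. Given $p\ge1$ and $K,\eta>0$, there is $\delta>0$ with the following property. Let $0<h\le h_0$, let $\xi$ be a continuous adapted process with $d\xi=(b_\te(\xi)+R)\,dt+\sigma\,dB$, and put $m_N=\frac1N\sum_{k<N}\delta_{\xi_{kh}}$. If almost surely
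\begin{equation}\label{eq:approx}
\limsup_{N\to\infty}m_N(|\cdot|^{p+1})<K\qquad\text{and}\qquad\limsup_{T\to\infty}\frac1T\int_0^T|R_t|\,dt\le\delta,
\end{equation}
then $\limsup_N\cw_p(m_N,\nu_\te)\le\eta$ almost surely.
\end{proposition}

\begin{proof}
On the set $\{\mu;\,\mu(|\cdot|^{p+1})\le K\}$, weak convergence implies convergence in $\cw_p$. Basic weak neighborhoods of $\nu_\te$ are defined by finitely many bounded Lipschitz functions. It is thus enough to fix $\eta'>0$ and a $1$-Lipschitz $f$ with $|f|\le1$, and to find $\delta$ for which $\limsup_Nm_N(f)\le\nu_\te(f)+4\eta'$.

Choose $M$ with $2KM^{-p-1}\le\eta'$. Then choose $\ell_0>0$ such that the error in Theorem~\ref{thm:hairer} is at most $\eta'$ for $t\ge\ell_0$. Put $\ell_1=\ell_0+h_0$ and $\delta=\eta'e^{-L\ell_1}/\ell_1$. Given $h$, pick a multiple $\ell=jh$ in $[\ell_0,\ell_1]$.

\smallskip\noindent\textit{Step 1: The worst starting point.}
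Let $(x_i)$ be a finite $\eta'e^{-L\ell}$-net of the ball of radius $M$, and set
\[
\Phi(B)=\max_i\ES\big[f(\varphi_\ell(x_i,B))\,\big|\,\cf_0\big].
\]
The first $x_i$ that attains the maximum is an $\cf_0$-measurable point $\zeta$. Hence $\ES\Phi(B)=\ES f(\varphi_\ell(\zeta,B))\le\nu_\te(f)+\eta'$. Now let $A_k=f(\varphi_\ell(\xi_{kh},\tau_{kh}B))$. Since $\varphi_\ell$ is $e^{L\ell}$-Lipschitz in $x$ and $\xi_{kh}$ is $\cf_{kh}$-measurable,
\[
\ES[A_k\,|\,\cf_{kh}]\le\Phi(\tau_{kh}B)+\eta'+2\cdot\1_{|\xi_{kh}|>M}.
\]

\noindent\textit{Step 2: Averaging.}
The variable $A_k$ is $\cf_{(k+j)h}$-measurable. Along each residue class modulo $j$, the variables $A_k-\ES[A_k|\cf_{kh}]$ are therefore bounded martingale differences, and their averages tend to $0$ almost surely. Birkhoff's theorem and the first bound in \eqref{eq:approx} now give
\[
\limsup_N\frac1N\sum_{k<N}A_k\le\nu_\te(f)+3\eta'.
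\]
By Gronwall's lemma, $|f(\xi_{kh+\ell})-A_k|\le e^{L\ell}\int_{kh}^{kh+\ell}|R_t|\,dt$. The average of the right side over $k<N$ has upper limit at most $\ell e^{L\ell}\delta\le\eta'$. Shifting the index by $j$ does not affect $\limsup_Nm_N(f)$, so the claim follows.
\end{proof}

\begin{corollary}\label{cor:weak}
Let $Y^\te$ solve \eqref{eq:sde} with drift $b_\te$. For all $\te\in\Theta$ and $p\ge1$:

\noindent$(i)$ $\cw_p(\frac1n\sum_{k<n}\delta_{Y^\te_{k\kappa}},\nu_\te)\to0$ almost surely;

\noindent$(ii)$ $\cw_p(\nu_{\te'},\nu_\te)\to0$ as $\te'\to\te$;

\noindent$(iii)$ for constant steps, $\|\limsup_N\cw_p(\tilde\mu^\te_N,\nu_\te)\|_{L^\infty}\to0$ as $\ga\to0$.
\end{corollary}

\begin{proof}
By \eqref{eq:apriori}, an $E$-valued solution satisfies $\|x_t\|\le C(1+\int|\Gamma_{t+\cdot}|\,d\lambda)$ for all large $t$. By Birkhoff's theorem, the averages of $\|x\|^{p+1}$, in continuous time or along a grid of step $h$, have upper limits bounded by a constant independent of $h$. Lemma~\ref{lem:euler} transfers this bound to $\ul Z$, uniformly in $\ga\le\ga_0$. So one value of $K$ serves in the following three applications of Proposition~\ref{prop:approx}.

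For $(i)$, take $\xi=Y^\te$, $h=\kappa$ and $R=0$.

For $(ii)$, take $\xi=Y^{\te'}$ and $h=\kappa$, so that $m_N\to\nu_{\te'}$ in $\cw_p$ by $(i)$. Here
\[
|R_t|\le(1+|\xi_t|^2)\,\sup_x\frac{|b_{\te'}(x)-b_\te(x)|}{1+|x|^2}.
\]
The supremum tends to $0$ as $\te'\to\te$, because $b$ is continuous and has linear growth uniformly in $\te$.

For $(iii)$, take $\xi=Z^\te$ and $h=\ga$, with the noise $\tilde B$. Then $|R_t|\le L\ga|b_\te(Z^\te_{\ul t})|+L|\sigma(\tilde B_t-\tilde B_{\ul t})|$. By the moment bound and Birkhoff's theorem, the average of $|R|$ has upper limit at most $C(\ga+\ga^H)$.
\end{proof}

\section{Proof of the consistency theorems}\label{sec:cons}

We first show that under $\CS$ the empirical measures converge uniformly in $\te$. A deterministic inequality for minimizers then gives the three theorems.

\subsection{Uniform convergence of the empirical measures}

\begin{proposition}\label{prop:unif}
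Assume $\CS$ and let $p\ge1$. The following holds almost surely:

\noindent$(i)$ $\cw_p(\mu_n,\nu_{\te_0})\to0$ as $n\to\infty$;

\noindent$(ii)$ $\sup_\te\cw_p(\tilde\mu^\te_N,\nu_\te)\to0$, both for constant steps as $\ga\to0$ and $N\ga\to\infty$, and for a fixed grid with $\ga_k\to0$ as $N\to\infty$.
\end{proposition}

\begin{proof}
The space $E$ is Polish. Convergence in $\cw_p$ on $E$ amounts to weak convergence together with convergence of the $p$-th moment \cite[Theorem 6.9]{Vi}, and weak convergence can be tested on countably many bounded functions. Birkhoff's theorem therefore shows that almost surely
\[
\frac1n\sum_{k<n}\delta_{X_{k\kappa}}\qquad\text{and}\qquad\Pi_T:=\frac1T\int_0^T\delta_{\tilde X_t}\,dt
\]
converge in $\cw_p$ to $\cl(X_0)$. Each evaluation map $x\mapsto x^\te$ is $1$-Lipschitz and sends $\cl(X_0)$ to $\nu_\te$. This proves $(i)$, since $|Y_t-X_t^{\te_0}|\to0$ by Lemma~\ref{lem:ode}.

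For $(ii)$, let $\delta\le\ga_0$ be a positive rational, and suppose that the steps after $s_j$ are at most $\delta$. For $N>j$, coupling by time and Lemma~\ref{lem:euler} give
\begin{align*}
\sup_\te\cw_p(\tilde\mu_N^\te,\nu_\te)
&\le\Big(\frac1T\int_0^T\|\ul Z_t-\tilde X_t\|^pdt\Big)^{1/p}+\cw_p(\Pi_T,\cl(X_0))\\
&\le\frac{Q_j}{T^{1/p}}+C\Big(\frac1T\int_0^T\tilde\omega_\delta(t)^p\,dt\Big)^{1/p}+\cw_p(\Pi_T,\cl(X_0)),
\end{align*}
where $Q_j=(\int_0^{s_j}\|\ul Z_t-\tilde X_t\|^pdt)^{1/p}+C\|Z_{s_j}-\tilde X_{s_j}\|$. By Birkhoff's theorem and Proposition~\ref{prop:X}$(ii)$, the last line has limit at most $C\delta^H$ as $T\to\infty$. The exceptional null set does not depend on the grid.

For constant steps $\ga\le\delta$ we take $j=0$, and the last line then depends on $(N,\ga)$ only through $T$. If $\ga_k\to0$ we fix $j$ large enough. In both cases it remains to let $\delta\to0$.
\end{proof}

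\subsection{A general bound for minimizers}

\begin{lemma}\label{lem:argmin}
If $\hte$ minimizes the contrast over a set $\Theta'\subset\Theta$, then for every $\te'\in\Theta'$,
\[
\dd(\nu_{\hte},\nu_{\te_0})\le\dd(\nu_{\te'},\nu_{\te_0})+2\,\dd(\mu_n,\nu_{\te_0})+2\sup_{\te\in\Theta'}\dd(\tilde\mu^\te_N,\nu_\te).
\]
\end{lemma}

\begin{proof}
By the triangle inequality, the contrast and the function $\te\mapsto\dd(\nu_\te,\nu_{\te_0})$ differ on $\Theta'$ by at most $\dd(\mu_n,\nu_{\te_0})+\sup_{\Theta'}\dd(\tilde\mu^\te_N,\nu_\te)$. Use this at $\hte$ and at $\te'$.
\end{proof}

\subsection{Proofs of the theorems}
The function $\te\mapsto\dd(\nu_\te,\nu_{\te_0})$ is continuous, by Proposition~\ref{prop:X}$(i)$ under $\CS$ and by Corollary~\ref{cor:weak}$(ii)$ under $\CW$. By $\IW$ it vanishes only at $\te_0$. Since $\Theta$ is compact, for each $\eta>0$ there is $\chi>0$ such that
\begin{equation}\label{eq:sep}
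\dd(\nu_\te,\nu_{\te_0})<\chi\quad\Longrightarrow\quad|\te-\te_0|<\eta .
\end{equation}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:decr}]
Apply Lemma~\ref{lem:argmin} with $\Theta'=\Theta$ and $\te'=\te_0$. The right side tends to $0$ by Proposition~\ref{prop:unif}, and \eqref{eq:sep} concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Fix $\eta$ and $\chi$ as in \eqref{eq:sep}. For all small $\ep$, the net $\Theta'=\Theta^{(\ep)}$ contains a point $\te'$ with $\dd(\nu_{\te'},\nu_{\te_0})<\chi/2$. Fix such an $\ep$. The net is finite, so by Corollary~\ref{cor:weak}, for each small enough $\ga$, the sum of the last two terms in Lemma~\ref{lem:argmin} has upper limit less than $\chi/2$ almost surely. Hence $\limsup_{N,n}|\hte^{(\ep)}_{N,n,\ga}-\te_0|\le\eta$ almost surely.
\end{proof}

\section{Rate of convergence: proof of Theorem~\ref{thm:rate}}

In this section $\CS$ and \eqref{eq:dist} hold. For $0<h\le h_0=\kappa\vee\ga_0$ and $N\ge1$, set
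\[
T=Nh,\qquad\bar\mu^\te=\frac1N\sum_{k=0}^{N-1}\delta_{X^\te_{kh}},\qquad D_{N,h}(\te)=\dd(\bar\mu^\te,\nu_\te).
\]
We bound $D_{N,h}$ for fixed $\te$ and then uniformly in $\te$. The choice $h=\kappa$ will handle the data, and $h=\ga$ the simulation.

We use the Gaussian concentration inequality in the following form. Let $G$ be a centered Gaussian vector in a separable Hilbert space, with $\ES\langle G,\phi\rangle^2\le v^2\|\phi\|^2$ for all $\phi$. Then, for every real Lipschitz function $F$ and with a universal constant $C$,
\begin{equation}\label{eq:gauss}
\|F(G)-\ES F(G)\|_{L^{q'}}\le C\sqrt{q'}\,v\,\|F\|_\Lip,\qquad q'\ge2 .
\end{equation}
In finite dimension this is the moment form of \cite[Theorem 5.6]{BLM}. The general case follows by projecting $G$ on finite-dimensional subspaces.

\subsection{$L^q$ bound for a fixed parameter}

\begin{proposition}\label{prop:fixed}
For all $q'\ge2$ we have $\|D_{N,h}(\te)\|_{L^{q'}}\le C\sqrt{q'}\,T^{-a}$, where $C$ does not depend on $q'$, $N$, $h$ or $\te$.
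\end{proposition}

\begin{proof}
Let $\lambda_N$ be the average of the translates of $\lambda$ by $kh$, for $0\le k<N$. Its mass is $1+1/\alpha$. We regard $\Gamma$ as a Gaussian vector in $L^2(\lambda_N;\R^{2d})$. By \eqref{eq:cov} and the inequality $2|\phi_s||\phi_t|\le|\phi_s|^2+|\phi_t|^2$, we may take
\[
v^2=C\sup_s\int\rho(t-s)\,\lambda_N(dt)\le C\sup_s\frac1N\sum_{k<N}\rho(kh-s)\le\frac CN+\frac CT\int_0^T\rho(t)\,dt\le CT^{-2a}.
\]
The second inequality holds because $\rho$ is even and decreasing on $\R_+$. For the last one, $\int_0^T\rho\le CT^{1-2a}$, and $N^{-1}\le N^{-2a}\le h_0^{2a}T^{-2a}$ since $2a\le1$.

Let $J$ be a real function of probability measures that is $1$-Lipschitz for $\cw_1$. Then $J(\bar\mu^\te)=F(\Gamma)$, where $F(g)=J(\frac1N\sum_{k<N}\delta_{\Psi(g_{kh+\cdot})^\te})$. By \eqref{eq:lip},
\[
|F(g)-F(\bar g)|\le(L+1)\int|g-\bar g|\,d\lambda_N\le C\|g-\bar g\|_{L^2(\lambda_N)} .
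\]
Extend $F$ to all of $L^2(\lambda_N)$ with the same Lipschitz constant. Then \eqref{eq:gauss} gives
\begin{equation}\label{eq:conc}
\|J(\bar\mu^\te)-\ES J(\bar\mu^\te)\|_{L^{q'}}\le C\sqrt{q'}\,T^{-a}.
\end{equation}

We apply this twice. First, $\ES\bar\mu^\te(f_\xi)=\nu_\te(f_\xi)$ by stationarity. Taking real and imaginary parts, \eqref{eq:conc} with $q'=2$ gives $\ES|\bar\mu^\te(f_\xi)-\nu_\te(f_\xi)|^2\le C\|f_\xi\|_\Lip^2T^{-2a}$. Integration against $\pi$ yields $\ES D_{N,h}(\te)\le CT^{-a}$. Second, $\dd(\cdot,\nu_\te)$ is $C$-Lipschitz for $\cw_1$, so \eqref{eq:conc} also bounds $D_{N,h}(\te)-\ES D_{N,h}(\te)$.
\end{proof}

\subsection{$L^q$ bound uniformly in the parameter}

\begin{proposition}\label{prop:sup}
For $T\ge1$ we have $\|\sup_\te D_{N,h}(\te)\|_{L^q}\le CT^{-a}\sqrt{\log(2+T)}$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:ode} to $X^\te$ and $X^{\te'}$ on $[s,t]$, with $R=b_\te(X^{\te'})-b_{\te'}(X^{\te'})$. As $s\to-\infty$ along the integers, $e^{\alpha s}\|X_s\|\to0$ almost surely, since the expectations are summable. Thus \eqref{eq:lipte} gives
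\[
|X_t^\te-X_t^{\te'}|\le|\te-\te'|\,\Lambda_t,\qquad\Lambda_t=C\int_{-\infty}^te^{-\alpha(t-w)}(1+\|X_w\|^r)\,dw .
\]
The process $\Lambda$ is stationary and has all moments. So $D_{N,h}$ is Lipschitz in $\te$, with a constant $C(\frac1N\sum_{k<N}\Lambda_{kh}+\ES\Lambda_0)$ that is bounded in $L^q$.

As in \cite{PTV}, we pass to a net. Take a $T^{-1}$-net $(\te_i)$ of $\Theta$ with at most $CT^m$ points, and let $q'=q+\log T$. By Proposition~\ref{prop:fixed},
\[
\Big\|\sup_\te D_{N,h}(\te)\Big\|_{L^q}\le\frac CT+\Big(\sum_i\ES\big[D_{N,h}(\te_i)^{q'}\big]\Big)^{1/q'}\le\frac CT+CT^{m/q'}\sqrt{q'}\,T^{-a}.
\]
Since $T^{m/q'}\le e^m$, the proposition follows.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
As $\Theta$ is bounded, we may assume that $\ga\le\ga_0$ and $T=N\ga\ge1$. By $\IS$ and Lemma~\ref{lem:argmin},
\begin{equation}\label{eq:final}
|\hte_{N,n,\ga}-\te_0|^2\le C\Big(\dd(\mu_n,\nu_{\te_0})+\sup_\te\dd(\tilde\mu_N^\te,\nu_\te)\Big)^q .
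\end{equation}
Recall that $\dd\le C\cw_1$. Lemma~\ref{lem:ode} gives $|Y_t-X_t^{\te_0}|\le e^{-\alpha t}\|y_0-X_0\|$, and hence
\[
\dd(\mu_n,\nu_{\te_0})\le D_{n,\kappa}(\te_0)+\frac Cn\|y_0-X_0\| .
\]
By Proposition~\ref{prop:fixed}, this has $L^q$ norm at most $Cn^{-a}$. Next, let $\tilde D_{N,\ga}$ be built from $\tilde X$. Lemma~\ref{lem:euler} with $p=1$, together with $\|\tilde X_t-\tilde X_{\ul t}\|\le\tilde\omega_\ga(t)$, gives
\[
\sup_\te\dd(\tilde\mu_N^\te,\nu_\te)\le\sup_\te\tilde D_{N,\ga}(\te)+\frac CT\|z_0-\tilde X_0\|+\frac CT\int_0^T\tilde\omega_\ga(t)\,dt .
\]
By Propositions~\ref{prop:sup} and~\ref{prop:X}, this has $L^q$ norm at most $C(T^{-a}\sqrt{\log(2+T)}+\ga^H)$. Taking expectations in \eqref{eq:final} completes the proof.
\end{proof}

\end{document}
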